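\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\st}{\mid}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Curvature and Minimal Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theorem of Basu, Cornu\'ejols and Zambelli on minimal sublinear functions is the homogeneous case of the following fact: among the convex functions on $\R^n$ with a given nonzero positive part, there is a smallest one. We prove that this fact fails on every non-flat Hadamard manifold. Given $N$ convex functions with the same positive part, their average retains a fraction $1/N$ of the negative part of each. In hyperbolic space of dimension at least two, no larger fraction can be guaranteed, and even on arbitrarily small sets the best guarantee decays like a power of $N$. In contrast, the analogous fact for subadditive functions holds on every group.
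\end{abstract}

\section{Introduction}

This note gives lower bounds that limit how far a theorem of Basu, Cornu\'ejols and Zambelli~\cite{BCZ} can be extended. Let $K$ be a closed convex neighborhood of the origin in $\R^n$, and let $\hat K$ consist of the vectors $y$ with $\max_{x\in K}\langle x,y\rangle=1$. Their theorem states that the support function $\rho_K$ of $\hat K$ is the smallest sublinear function $\sigma$ with $K=\{x\st\sigma(x)\le1\}$.

Write $f^+=\max\{f,0\}$. For a sublinear $\sigma$, the last condition says exactly that $\sigma^+$ is the gauge of $K$. In this form the theorem does not need homogeneity. If $\gamma:\R^n\to[0,\infty)$ is convex and not identically zero, then
\begin{equation}\label{eq:flat}
\rho(x)=\sup\{\gamma(z)+\langle y,x-z\rangle\st \gamma(z)>0,\ y\in\partial\gamma(z)\}
\end{equation}
is the smallest convex function with positive part $\gamma$. Indeed, every such function $f$ agrees with $\gamma$ near each $z$ in~\eqref{eq:flat}, so $\rho\le f\le\gamma$, and clearly $\rho(z)=\gamma(z)$. This is the classical minimal convex extension (see e.g.~\cite{AM}). When $\gamma$ is the gauge of $K$, it equals $\rho_K$.

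The existence statement makes sense on any \emph{Hadamard manifold} $M$, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. Convexity is understood along geodesics. We ask whether the statement remains true there, at least up to a constant factor.

An \emph{$N$-family} consists of convex functions $f_1,\dots,f_N:M\to\R$ with a common positive part $\gamma\not\equiv0$. Its \emph{zero set} is $Z=\{x\st\gamma(x)=0\}$. Its \emph{loss} is the infimum of the numbers $\alpha\ge1$ for which some convex $g:M\to\R$ satisfies
\begin{equation}\label{eq:loss}
g^+=\gamma,\qquad \alpha g\le f_j\ \mbox{ on } Z,\quad j=1,\dots,N.
\end{equation}
The loss is at most $N$, since $g$ can be the average of the $f_j$. It equals $1$ whenever there is a smallest convex function with positive part $\gamma$, and in particular in $\R^n$. Our first theorem shows that the trivial bound can be the exact one.

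\begin{theorem}\label{thm:sharp}
Let $M$ be a Hadamard manifold containing a complete totally geodesic surface of constant negative curvature. For every $N\ge1$, the supremum of the losses of the $N$-families on $M$ is $N$.
\end{theorem}

This applies to hyperbolic spaces of dimension at least two, and to positive definite matrices of order at least two with the affine-invariant metric. The examples have large zero sets. Since small balls are nearly Euclidean, one might expect a loss close to $1$ when $Z$ is small. In fact the loss remains unbounded.

\begin{theorem}\label{thm:local}
Let $M$ be a Hadamard manifold containing a complete totally geodesic surface that is not flat. For every $\varepsilon>0$ there is $\theta>0$ such that, for all sufficiently large $N$, some $N$-family on $M$ has a zero set of diameter less than $\varepsilon$ and loss at least $N^\theta$.
\end{theorem}

For the exact statement, no assumption on submanifolds is needed.

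\begin{theorem}\label{thm:flat}
Every non-flat Hadamard manifold carries a $2$-family with loss greater than $1$. Hence Euclidean spaces are the only Hadamard manifolds on which every nonnegative convex $\gamma\not\equiv0$ admits a smallest convex function with positive part $\gamma$.
\end{theorem}

The earlier developments of~\cite{BCZ} known to us stay in linear spaces. Zaffaroni~\cite{Zaf} treats normed spaces, and Conforti et al.~\cite{CCDLM} study the smallest prepolar. On manifolds, formula~\eqref{eq:flat} is known to break down. Krist\'aly et al.~\cite{KLLN} show that the functions $\langle y,\exp_z^{-1}(\cdot)\rangle$ are all affine only when $M$ is flat. Criscitiello and Boumal~\cite[Section 8]{CB}, whose work is the closest to ours, show that the Euclidean conditions for convex interpolation are insufficient in hyperbolic space. Bessenyei, Kert\'esz and Lovas~\cite{BKL} show that, in the product of the hyperbolic plane and a line, joining a point to a convex set by segments need not give a convex set.

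These results do not rule out a smallest function given by some other formula. For example, $d(o,\cdot)-1$ is the smallest convex function with its positive part on every Hadamard manifold, as one sees along the rays from $o$. Theorems~\ref{thm:sharp}--\ref{thm:flat} bound all possible constructions. The proof of Theorem~\ref{thm:local} works next to a geodesic in the boundary of a convex set, a configuration studied for a different purpose by Lytchak and Petrunin~\cite{LP}. We do not know the best exponent $\theta$, or whether the loss is unbounded on every non-flat Hadamard manifold.

Sections~\ref{sec:sharp}--\ref{sec:flat} contain the three proofs. Sublinear functions are subadditive as well as convex, and Section~\ref{sec:ip} shows that subadditivity alone yields a smallest function, on any group. This covers cuts for integer variables.

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

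We use the following standard facts about Hadamard manifolds~\cite{BO,BH,Udr}. Convex functions are locally Lipschitz and have subgradients. The distance to a closed convex set is convex. The Hessian of $d(o,\cdot)^2$ is at least twice the metric. The nearest point map onto a complete connected totally geodesic submanifold is smooth and $1$-Lipschitz.

The next lemma turns local examples into global ones. It is used in all three proofs.

\begin{lemma}\label{lem:ext}
Let $\Sigma\subseteq M$ be a complete connected totally geodesic submanifold of positive dimension, and let $D\subset\Sigma$ be nonempty, compact and convex. Let $h_1,\dots,h_N$ be locally convex functions with a common positive part on a neighborhood $U$ of $D$ in $\Sigma$. For every $\eta>0$ there is an $N$-family on $M$ whose zero set lies within distance $\eta$ of $D$, and for which every pair $g,\alpha$ satisfying~\eqref{eq:loss} has the following properties.

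\noindent $i)$ $\alpha g\le h_j$ at the points of $D$ where $h_j\le0$.

\noindent $ii)$ $h_j-\eta\le g\le h_j$ at the points of $D$ where $h_j>\eta$.
\end{lemma}

\begin{proof}
Let $P:M\to\Sigma$ be the nearest point map, and let $D_r=\{x\st d(x,D)<r\}$. Fix $o\in D$, and choose $c>0$ so small that $\phi=c\,d(o,\cdot)^2-\eta$ is nonpositive on $D_1$. For small $r<\min\{1,\eta\}$, the functions $F_j=h_j\circ P+\phi$ are defined and bounded on $D_r$. If $F_j(x)>0$, then $h_j(P(x))>0$. Hence the $F_j$ have a common positive part.

We show that they are locally convex when $r$ is small. Let $x(s)$ be a unit speed geodesic. The acceleration in $\Sigma$ of the curve $P(x(s))$ is $\nabla dP(\dot x,\dot x)$. The symmetric form $\nabla dP$ vanishes at the points of $\Sigma$, for the following reasons. It vanishes on tangent vectors because $P$ fixes the geodesics of $\Sigma$. It vanishes on normal vectors because $P$ is constant on normal geodesics. It vanishes on mixed pairs because parallel transport along $\Sigma$ preserves the normal spaces, which are the kernels of $dP$.

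Let $L>0$ bound the norms of the subgradients of the $h_j$ near $D$. By continuity we may choose $r$ so that the acceleration has norm at most $c/L$ whenever $x(s)\in D_r$. Let $x(0)\in D_r$, and let $\xi$ be a subgradient of $h_j$ at $z=P(x(0))$. Near $s=0$, the smooth function
$$s\mapsto h_j(z)+\langle\xi,\exp_z^{-1}P(x(s))\rangle+\phi(x(s))$$
lies below $F_j(x(s))$, with equality at $0$. Its second derivative at $0$ is at least $2c-c>0$. A continuous function on an interval with such a minorant at every point is convex, since its difference with an affine function has no local maximum. Thus $F_j$ is locally convex.

Take $A>\max_j\sup_{D_r}|F_j|$ and set $\psi=A(4d(\cdot,D)/r-1)$. Define $f_j=\max\{F_j,\psi\}$ on $D_r$, and $f_j=\psi$ elsewhere. Then $f_j=\psi>0$ outside $D_{r/2}$, so the $f_j$ form an $N$-family with $Z\subset D_r$. On $D$ we have $f_j=F_j$, hence $h_j-\eta\le f_j\le h_j$. Properties $i)$ and $ii)$ now follow from~\eqref{eq:loss}.
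\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
After rescaling the metric, the surface $\Sigma$ is the upper half-plane $\{z=x+iy\st y>0\}$ with curvature $-1$. Fix $s>2$, and put $s_j=s^j$ and $\lambda=1-2/s$. The sets
$$C_j=\{z\st |z-a|\ge e^{s_j}\mbox{ for all } a\le0\},\qquad
E=\{z\st |z-a|\ge1\mbox{ for all } a\ge0\}$$
are intersections of hyperbolic half-planes, so they are convex. Let
$$h_j=d(\cdot,C_j)-s_j-1,\qquad j=1,\dots,N.$$
Since $C_j\supset\{y\ge e^{s_j}\}$, we have $h_j(z)\le\max\{-\log y,-s_j\}-1$. Equality holds when $x\le0$, because then $C_j\subset\{z'\st|z'-x|\ge e^{s_j}\}$. Therefore the $h_j$ have the common positive part $(-\log y-1)^+$ on the open set $U=\{x<0\}\cup\{y>1/e\}$, which contains $E$.

The set $E$ contains $\{y\ge1\}$ and the line $\{x=-1\}$. Let $D$ be its intersection with a closed ball containing the finitely many points used below. Apply Lemma~\ref{lem:ext} with $\eta=1/s$, and let $g,\alpha$ satisfy~\eqref{eq:loss}. The function $W=-g$ is concave, and by $i)$ it is nonnegative on $D\cap\{y\ge1\}$. Consider the points $u_0=-1+ie^s$ and
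$$p_j=e^{s_j}+i,\qquad v_j=e^{s_j}+ie^{s_j},\qquad u_j=e^{s_j}+ie^{s_{j+1}},\qquad 1\le j\le N+1.$$

For $0\le j\le N$, the horizontal path shows that $d(u_j,v_{j+1})\le2$. Prolong the geodesic from $v_{j+1}$ to $u_j$ by a length $s$. Its endpoint lies in $\{y\ge1\}$, because $\log y$ is $1$-Lipschitz. Concavity gives
\begin{equation}\label{eq:harnack}
W(u_j)\ge\frac{s}{s+2}\,W(v_{j+1})\ge\lambda W(v_{j+1}).
\end{equation}
For $1\le j\le N$ we have $p_j\in C_j$, so $\alpha W(p_j)\ge s_j$ by $i)$. The point $v_j$ lies on the vertical geodesic from $p_j$ to $u_j$, at a fraction $1/s$ of its length. Hence $W(v_j)\ge(1-1/s)W(p_j)+W(u_j)/s$, and
$$\frac{W(v_j)}{s_j}\ge\lambda\Big(\frac1\alpha+\frac{W(v_{j+1})}{s_{j+1}}\Big).$$
Iterating, and using~\eqref{eq:harnack} for $j=0$, we obtain $W(u_0)\ge s\lambda^{N+1}N/\alpha$.

On the geodesic $t\mapsto-1+ie^t$, property $ii)$ gives $g\le2$ at $t=-3$ and $g\ge1-\eta$ at $t=-2$. The point $u_0$ corresponds to $t=s$, so convexity gives $W(u_0)\le(1+\eta)(s+2)$. Therefore
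$$\alpha\ge N\,\frac{s\,\lambda^{N+1}}{(1+1/s)(s+2)},$$
and the right-hand side tends to $N$ as $s\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}\label{sec:local}

The example lies in a thin strip along a short geodesic, with height coordinate $y$. For a critical exponent $p<1$, we construct $N$ concave functions bounded by a fixed multiple of $y^p$. Each is at least $y^p/2$ across the whole strip on its own range of heights. We then show that a concave function lying above all of them must somewhere exceed $y^p$ by a factor that is a power of $N$.

Let $\Sigma$ be the given surface. Choose a unit speed geodesic $c$ in $\Sigma$ starting at a point of negative curvature, and let $-\kappa(t)$ be the curvature at $c(t)$. Fix $0<\ell<\varepsilon/2$ such that
$$0<2\kappa(t)\ell^2<1\qquad\mbox{for } 0\le t\le\ell.$$
Let $\nu$ be a unit normal field along $c$ in $\Sigma$. For $\tau>0$ we use the global coordinates $(t,y)\mapsto\exp_{c(t)}(\tau y\nu(t))$ on $\Sigma$. The metric is $J^2dt^2+\tau^2dy^2$. By the Jacobi equation, $J=1+\frac12\kappa(t)\tau^2y^2+O(\tau^3)$ on compact sets, together with its derivatives. The Riemannian Hessian of a smooth function $u(t,y)$ has entries
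$$u_{tt}-\frac{J_t}{J}u_t+\frac{JJ_y}{\tau^2}u_y,\qquad u_{ty}-\frac{J_y}{J}u_t,\qquad u_{yy}.$$
As $\tau\to0$, it converges uniformly on compact sets to
\begin{equation}\label{eq:H}
Hu=\begin{pmatrix}u_{tt}+\kappa yu_y&u_{ty}\\ u_{ty}&u_{yy}\end{pmatrix}.
\end{equation}
Negative definiteness of $Hu$ is preserved when $y$ is rescaled by a positive constant.

For $y>0$, let $Hu[a,b]$ denote the value of this quadratic form on the vector $(a,yb)$. If $u=\zeta G(z)$, where $\zeta=\zeta(t)>0$ and $z=y/\zeta$, then differentiation gives
\begin{equation}\label{eq:persp}
Hu[a,b]=\zeta z^2G''\Big(b-\frac{\zeta'}{\zeta}a\Big)^2+\big(\kappa\zeta zG'+(G-zG')\zeta''\big)a^2.
\end{equation}
Let $\mu>0$ and $\chi$ be the first eigenvalue and eigenfunction of the Sturm--Liouville problem
$$\chi''+\mu\kappa\chi=0,\qquad\chi(0)=\chi(\ell)=0.$$
We take $\chi>0$ on $(0,\ell)$, with $\max\chi=\chi(t_0)=1$. Then $\chi$ is concave, and $\chi'\ne0$ at both endpoints. Put $p=\mu/(1+\mu)$.

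\begin{lemma}\label{lem:super}
There are $\Lambda>1$ and a smooth function $w$ on $(0,\ell)\times(0,\infty)$ with $w(t,1)>1$ such that, for $0<y\le1$, the matrix $Hw$ is negative definite and $0<w\le\Lambda y^p$.
\end{lemma}

\begin{proof}
Fix $0<\beta<\min\{p,1-p\}$, and set
$$q=p+\beta,\qquad G(z)=\frac{z^p}{1+z^\beta},\qquad m(z)=\frac{z^\beta}{1+z^\beta}.$$
We take $w=B\chi G(y/\chi)+y^q$ for a large constant $B$. Clearly $w(t,1)>1$, and $0<w\le(B+1)y^p$ for $y\le1$. So we may put $\Lambda=B+1$.

The function $E=zG'/G=p-\beta m$ is decreasing, with values in $(p-\beta,p)$. Hence
$$z^2G''=(E^2-E+zE')G\le-(p-\beta)(1-p)G.$$
For $\zeta=\chi$, the last term of~\eqref{eq:persp} equals
$$\kappa\chi G\,\big(E-\mu(1-E)\big)a^2=-(1+\mu)\beta\kappa\chi\,mG\,a^2.$$
The function $mG$ is increasing and $z\ge y$. So for $y\le1$ we have $G(z)\ge m(z)G(z)\ge y^q/4$. It follows that, for some constant $c_1>0$,
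$$H(\chi G)[a,b]\le-c_1y^q\chi\big((b-a\chi'/\chi)^2+a^2\big).$$
Also $H(y^q)[a,b]=y^q(q\kappa a^2-c_2b^2)$, where $c_2=q(1-q)>0$. Suppose $Bc_1\ge c_2$. Using $\chi\le1$ and $(b-a\chi'/\chi)^2+b^2\ge\frac12(a\chi'/\chi)^2$, we get
$$-y^{-q}Hw[a,b]\ge\Big(\frac{c_2(\chi')^2}{2\chi}+Bc_1\chi-\kappa\Big)a^2.$$
The first term in parentheses tends to infinity at both endpoints. So for large $B$ the coefficient of $a^2$ is positive on all of $(0,\ell)$. This settles the case $a\ne0$. If $a=0$ and $b\ne0$, both summands of $w$ contribute negatively.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $0<\delta<1/2$, $p'=\mu/(1+\mu+\delta/2)$ and $v=y^{p'}(\chi+\delta)^{1-p'}$. Then $Hv$ has a positive eigenvalue at every point of $(0,\ell)\times(0,\infty)$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:persp} with $\zeta=\chi+\delta$ and $G(z)=z^{p'}$. Since $(1-p')\mu=p'(1+\delta/2)$,
$$Hv[1,\zeta'/\zeta]=\kappa z^{p'}\big(p'(\chi+\delta)-(1-p')\mu\chi\big)=\kappa z^{p'}p'\delta(1-\chi/2),$$
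which is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Fix $0<\theta<1-p$ and $\omega<1$ with $\omega(1-p)>\theta$. For large $N$, put
$$\delta=N^{-\omega},\qquad Y=2^N,\qquad I=\{t\in[0,\ell]\st\chi(t)\ge\delta\},\qquad D=I\times[0,Y].$$
The set $D$ is convex, being the intersection of three half-planes bounded by geodesics with a closed metric neighborhood of $c$. Its diameter is at most $\ell+2\tau Y$. The parameter $\tau$ will be chosen after $N$.

We first construct the family. For $j=0,\dots,N-1$, let
$$w_j(t,y)=\begin{cases}2^{jp}\min\{1,w(t,2^{-j}y)\}&\mbox{if } 0<y\le2^j,\\ 2^{jp}&\mbox{if } y\ge2^j.\end{cases}$$
By Lemma~\ref{lem:super}, $w_j$ is constant near the line $y=2^j$, and $0<w_j\le\Lambda y^p$. Considering the ranges $2^j\le y\le2^{j+1}$, we see that
\begin{equation}\label{eq:max}
\max_jw_j(t,y)\ge y^p/2\qquad\mbox{for } 1\le y\le Y.
\end{equation}
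To make the positive parts agree, let
$$k(t,y)=4\Lambda\Big(1-4(1-y)^2-\frac{t^2}{2\ell^2}\Big).$$
The matrix $Hk$ is diagonal, with entries $4\Lambda(8\kappa y(1-y)-\ell^{-2})$ and $-32\Lambda$. Both are negative by the choice of $\ell$. For $0<t<\ell$, we have $k<0$ when $y\le1/2$, and $k\ge2\Lambda>w_j$ when $y=1$. Define
$$h_j=\begin{cases}-k&\mbox{if } y\le1/2,\\ \max\{-k,-w_j\}&\mbox{if } 1/2\le y\le1,\\ -w_j&\mbox{if } y\ge1.\end{cases}$$
Adjacent formulas agree in a neighborhood of the line separating them. Since $w_j>0$, the positive part of $h_j$ does not depend on $j$.

Let $U=\{(t,y)\st 0<t<\ell,\ \chi(t)>\delta/2,\ y>-1\}$ and $Q=I\times[1,Y]$. On $U$, each $h_j$ is locally a maximum of functions that are constant or have positive definite matrix~\eqref{eq:H}. There are finitely many nonconstant pieces, and each is used only within a compact set on which this matrix is positive definite. Hence, for small $\tau$, all $h_j$ are locally convex on $U$. For small $\tau$, the Riemannian Hessian of the function $v$ of Lemma~\ref{lem:sub} also has a positive eigenvalue at every point of $Q$. Fix such a $\tau$ with $\tau Y<\varepsilon/8$, and apply Lemma~\ref{lem:ext} with $\eta<\min\{1,\varepsilon/8\}$. The zero set of the resulting family has diameter less than $\varepsilon$.

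Now let $g,\alpha$ satisfy~\eqref{eq:loss}, and put $A=\frac12(2\delta)^{p-1}$. We claim that
\begin{equation}\label{eq:comp}
\alpha g+A(v-2)\le0\qquad\mbox{on } Q.
\end{equation}
Through each interior point of $Q$ there is a geodesic along which the left-hand side is strictly convex near that point. So its maximum is attained on the boundary of $Q$. By $i)$ and~\eqref{eq:max}, $\alpha g\le-y^p/2$ on $Q$. It therefore suffices to check that $A(v-2)\le y^p/2$ on the boundary.

Where $y=1$, we have $v\le2$. Where $\chi=\delta$, we have $Av\le A(2\delta)^{1-p}y^p=y^p/2$, because $p'<p$ and $2\delta<1$. Where $y=Y$, we have $v\le2Y^{p'}$, so it is enough that $4A\le2^{N(p-p')}$. This holds for large $N$, since $N(p-p')$ has order $N^{1-\omega}$ while $A$ grows polynomially. This proves~\eqref{eq:comp}.

Let $y_0=3^{2/p}$. For large $N$ the point $(t_0,y_0)$ lies in $Q$, and $v(t_0,y_0)\ge3$ because $p'\ge p/2$. Thus $\alpha g(t_0,y_0)\le-A$.

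On the other hand, $12\Lambda\le h_j(t_0,0)\le14\Lambda$ and $h_j(t_0,1/4)\ge5\Lambda$. By $ii)$, $g(t_0,0)\le14\Lambda$ and $g(t_0,1/4)\ge0$. Convexity along the geodesic $t=t_0$ gives $g(t_0,y_0)\ge-56\Lambda y_0$. Therefore
$$\alpha\ge\frac{A}{56\Lambda y_0}=\frac{2^{p-2}}{56\Lambda y_0}\,N^{\omega(1-p)}.$$
Since $p$, $\Lambda$ and $y_0$ do not depend on $N$, this exceeds $N^\theta$ for large $N$.
\end{proof}

When $\Sigma$ has curvature $-1$, we have $\mu=\pi^2/\ell^2$, and the proof gives every exponent $\theta<\ell^2/(\pi^2+\ell^2)$.

\section{Proof of Theorem~\ref{thm:flat}}\label{sec:flat}

A flat Hadamard manifold is a Euclidean space, where~\eqref{eq:flat} applies. So only the first assertion needs proof. We construct two functions that agree near a point and are almost affine along two different rays from it.

Choose $o\in M$ and orthonormal vectors $e_1,e_2\in T_oM$ spanning a plane of negative curvature. Write this curvature as $\langle R(e_1,e_2)e_2,e_1\rangle=-30\epsilon$. We use the coordinates $x\mapsto\exp_o(\tau x)$, in which lines through the origin are geodesics. As $\tau\to0$, the metric divided by $\tau^2$ tends to the Euclidean one. By the standard expansion in normal coordinates, the geodesic equation on bounded sets is
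\begin{equation}\label{eq:geo}
\ddot x=-\tfrac23\tau^2R(x,\dot x)\dot x+O(\tau^3|\dot x|^2).
\end{equation}
Let $\lambda(x)=-\langle e_1,x\rangle$, and let $A_x$ be the quadratic form $A_x(\xi)=\frac23\langle R(x,\xi)\xi,e_1\rangle$. By~\eqref{eq:geo}, for a fixed smooth function $u$, the Riemannian Hessian of $\lambda+\tau^2u$ is
\begin{equation}\label{eq:hess}
\tau^2\big(u''(x)+A_x\big)+O(\tau^3),
\end{equation}
where $u''$ is the Euclidean Hessian. Put $a_1=e_1+e_2$ and $a_2=e_1-e_2$. Along the geodesic from $a_2$ to $a_1$, parametrized on $[-1,1]$, equation~\eqref{eq:geo} shows that $\lambda$ has second derivative $-20\epsilon\tau^2+O(\tau^3)$. Hence the midpoint $m$ satisfies
\begin{equation}\label{eq:mid}
m=e_1+O(\tau^2),\qquad\lambda(m)=-1+10\epsilon\tau^2+O(\tau^3).
\end{equation}

\begin{lemma}\label{lem:two}
There is a neighborhood $V$ of the origin such that, for all small $\tau$, there are locally convex functions $h_1,h_2$ on $\{|x|<5\}$ with
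$$h_j=\lambda+O(\tau^2),\qquad h_j=\lambda+\epsilon\tau^2|x|^2\mbox{ on } V,\qquad h_j(a_j)\le-1+6\epsilon\tau^2.$$
\end{lemma}

\begin{proof}
Let $u_0=\epsilon|x|^2$. Choose $0<r<1$ so that $u_0''+A_x$ is positive definite for $|x|\le2r$. For $j=1,2$, write $x=sa_j+x'$ with $x'\perp a_j$, and let
$$u_j=\epsilon(3|x|^2-r^2)-\tfrac12s^2A_{x'}(a_j)+L|x'|^2.$$
Since $A_x(a_j)=A_{x'}(a_j)$, the form $u_j''(x)+A_x$ takes the value $12\epsilon$ on $a_j$. So for large $L$ it is positive definite for all $|x|\le5$.

On this ball, $s^2|A_{x'}(a_j)|$ is at most a constant times $|x||x'|$. So for large $L$ we also have $u_j-u_0\ge\epsilon(|x|^2-r^2)$. Thus $u_j>u_0$ when $r<|x|\le5$. Since $u_j(0)<0$, there is a neighborhood $V$ of the origin on which $u_1,u_2<u_0$. Set $h_j=\lambda+\tau^2\max\{u_0,u_j\}$. By~\eqref{eq:hess}, this function is locally convex for small $\tau$. The three stated properties are immediate.
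\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $U=\{x\st|x-2e_1|<2+4\delta\}$. The set $\{x\in U\st\lambda(x)\ge-\delta\}$ shrinks to the origin as $\delta\to0$. Fix $0<\delta<1/4$ so that it lies in $V$. For small $\tau$, the functions of Lemma~\ref{lem:two} are negative on $U\setminus V$, so they have a common positive part on $U$.

Let $D$ be the closed Riemannian ball with center $2e_1$ and radius $(2+3\delta)\tau$. For small $\tau$ it lies in $U$ and contains $a_1$, $a_2$, $-\delta m$ and $-2\delta m$. The last two points lie in $V$. Apply Lemma~\ref{lem:ext} with $\Sigma=M$ and $\eta=\tau^3$, and let $g,\alpha$ satisfy~\eqref{eq:loss}. By $i)$ and convexity,
$$\alpha g(m)\le\tfrac12\big(h_1(a_1)+h_2(a_2)\big)\le-1+6\epsilon\tau^2.$$
The function $\psi(s)=g(sm)-s\lambda(m)$ is convex. By $ii)$, $\psi(-\delta)\ge-\tau^3$ and $\psi(-2\delta)\le4\delta^2\epsilon\tau^2|m|^2$. Hence
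$$\psi(1)\ge\psi(-\delta)+\frac{1+\delta}{\delta}\big(\psi(-\delta)-\psi(-2\delta)\big)\ge-2\epsilon\tau^2-O(\tau^3).$$
With~\eqref{eq:mid}, this gives $g(m)\ge-1+8\epsilon\tau^2-C\tau^3$, where $C$ does not depend on $g$, $\alpha$ or $\tau$. Therefore the loss is at least
$$\frac{1-6\epsilon\tau^2}{1-8\epsilon\tau^2+C\tau^3},$$
which is greater than $1$ for small $\tau$.
\end{proof}

\section{Subadditive functions and integer programming}\label{sec:ip}

In~\cite{BCZ}, the function $\rho_K$ supplies cut coefficients for continuous nonbasic variables. For integer nonbasic variables one considers instead
\begin{equation}\label{eq:ip}
b+\sum_{j=1}^mr^js_j\in S,\qquad s\in\Z^m_+,
\end{equation}
where $S\subset\R^n$ and $b\notin S$. If $\sigma$ is subadditive and $\sigma\ge1$ on $S-b$, then $\sum_j\sigma(r^j)s_j\ge1$ is valid for~\eqref{eq:ip}. The condition $\sigma\ge1$ involves only $\sigma^+$, so it is again natural to look for the smallest function with a given positive part. Here no loss occurs, even without commutativity.

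\begin{theorem}\label{thm:group}
Let $G$ be a group, and let $\gamma:G\to[0,\infty)$ be subadditive and not identically zero. Among the subadditive functions $\sigma:G\to\R$ with $\sigma^+=\gamma$, there is a smallest one.
\end{theorem}

\begin{proof}
Let $\mathcal F$ be the set of these functions. It contains $\gamma$. Define
$$\rho(x)=\inf\Big\{\sum_{i=1}^k\sigma_i(x_i)\ \Big|\ k\ge1,\ x=x_1\cdots x_k,\ \sigma_1,\dots,\sigma_k\in\mathcal F\Big\}.$$
We show by induction on $k$ that each of these sums is at least $\gamma(x)$ when $\gamma(x)>0$. Let $i\le k$ be the largest index such that the product $u=x_1\cdots x_{i-1}$ is empty or has $\gamma(u)>0$. If $i<k$, then $\gamma(ux_i)=0$, so $v=x_{i+1}\cdots x_k$ satisfies $\gamma(v)\ge\gamma(x)>0$. Omitting the terms for empty products, we have
$$\gamma(x)=\sigma_i(x)\le\gamma(u)+\sigma_i(x_i)+\gamma(v),$$
and the induction hypothesis applies to $u$ and $v$.

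Thus $\rho=\gamma$ where $\gamma>0$, and $\rho\le0$ elsewhere. For any $z$ with $\gamma(z)>0$ we obtain $\rho(x)\ge\gamma(z)-\gamma(x^{-1}z)$, so $\rho$ is finite. By definition, $\rho$ is subadditive and lies below every member of $\mathcal F$.
\end{proof}

When $G=\R^n$ and $\gamma(0)=0$, the smallest function has the explicit form
\begin{equation}\label{eq:formula}
\rho(r)=\sup\{\gamma(z)-\gamma(z-r)\st\gamma(z)>0\}.
\end{equation}
Indeed, the right-hand side is at most $\sigma(r)$ for every $\sigma\in\mathcal F$, and it equals $\gamma(r)$ when $\gamma(r)>0$. This gives its subadditivity at any pair $r,r'$ with $\gamma(r),\gamma(r')>0$. If instead $\gamma(r)=0$, say, then $\gamma(z)>0$ implies $\gamma(z-r)>0$. Subadditivity then follows by writing $\gamma(z)-\gamma(z-r-r')$ as the sum of $\gamma(z)-\gamma(z-r)$ and $\gamma(z-r)-\gamma(z-r-r')$.

For example, if $n=1$ and $\gamma(r)=\max\{\lceil r\rceil,0\}$, then~\eqref{eq:formula} gives $\rho(r)=\lceil r\rceil$. In general, if $\gamma\ge1$ on $S-b$, the inequality $\sum_j\rho(r^j)s_j\ge1$ is valid for~\eqref{eq:ip}. It dominates every cut obtained from a subadditive function with positive part $\gamma$.

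\end{document}
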